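# A short proof of Matúš's theorem on conditional independence and log-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matúš proved that, on a finite product of finite sets, the positive distributions obeying a list of conditional independence constraints form an undirected graphical model whenever they form a log-convex family. A short and self-contained proof of this theorem is given. The main observation is that conditioning can be imitated by geometric means with product distributions, followed by a limit. The Hammersley–Clifford theorem is not assumed but proved along the way. The method also yields Matúš's analogous theorem for regular Gaussian distributions.

**Résumé.** Matúš a montré que, sur un produit fini d'ensembles finis, les lois strictement positives vérifiant une liste de contraintes d'indépendance conditionnelle forment un modèle graphique non orienté dès que leur famille est log-convexe. Nous en donnons une preuve courte et autonome, où le conditionnement est imité par des moyennes géométriques avec des lois produits, suivies d'un passage à la limite. Le théorème de Hammersley–Clifford est redémontré en chemin. La méthode donne aussi le théorème analogue de Matúš pour les lois gaussiennes régulières.

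*Math. Subject Classification.* Primary 62H05, 62H22; secondary 62H17, 62M40.

*Keywords:* Conditional independence, log-convexity, undirected graphical models, external fields, Hammersley–Clifford theorem, Gaussian distributions.

## 1. Main result

Fix a finite set $N$ and nonempty finite sets $X_i$, $i\in N$. Their product is denoted by $X_N$, and $x_I=(x_i)_{i\in I}$ for $x\in X_N$ and $I\subseteq N$. Juxtaposition stands for union, so that $ijK=\{i,j\}\cup K$. The marginals of a function $f\colon X_N\to[0,\infty)$ are regarded as functions on $X_N$,
$$\pi_I f(x)=\sum_{y\in X_N:\ y_I=x_I} f(y),\qquad x\in X_N .$$

Let $\mathcal R$ be the set of couples $(ij|K)$ with distinct $i,j\in N$ and $K\subseteq N\setminus ij$. The function $f$ satisfies the *conditional independence constraint* $(ij|K)$ if
$$\pi_{ijK}f\cdot\pi_K f=\pi_{iK}f\cdot\pi_{jK}f\qquad\text{on }X_N. \tag{1}$$
For a probability measure (pm) this is the usual notion. It is convenient to admit unnormalized functions and zero values. Clearly, (1) is preserved by multiplying $f$ by a positive constant and by pointwise limits.

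Given $\mathcal L\subseteq\mathcal R$, write $\mathcal P^+_{\mathcal L}$ for the family of everywhere positive pm's on $X_N$ that satisfy all constraints in $\mathcal L$. It contains the uniform pm. It is called *log-convex* if, for any two members $P,Q$ and any $0<t<1$, the normalization of $P^tQ^{1-t}$ is again a member.

A *clique* of an undirected graph $G=(N,E)$ is a set of pairwise adjacent vertices; the empty set and the singletons are included. A *nonedge* is a two-element subset of $N$ outside $E$. Write $\mathcal F_G^+$ for the family of positive pm's that *factorize* w.r.t. $G$, meaning that
$$P(x)=\prod_{C\text{ clique of }G}\psi_C(x_C),\qquad x\in X_N, \tag{2}$$
for some real-valued functions $\psi_C$.

**Theorem 1** (Matúš [10, Theorem 1]). *Let $\mathcal L\subseteq\mathcal R$, and let $G$ be the graph on $N$ whose nonedges are the pairs $ij$ such that $(ij|K)\in\mathcal L$ for at least one $K$. If $\mathcal P^+_{\mathcal L}$ is log-convex, then $\mathcal P^+_{\mathcal L}=\mathcal F^+_G$.*

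As noted in [10], this contains the Hammersley–Clifford theorem.

**Corollary 1.** *A positive pm on $X_N$ factorizes w.r.t. an undirected graph on $N$ if and only if it satisfies $(ij|N\setminus ij)$ for every nonedge $ij$.*

The purpose of this note is to prove Theorem 1 by three short lemmas, using no outside results. Section 2 proves the classical criterion for factorization. Section 3 contains the two arguments that use log-convexity and completes the proof. Earlier work is discussed in Section 4, and the Gaussian case, Theorem 2, is treated in Section 5.

## 2. Slices and factorizability

Let $G$ be a graph on $N$. A *clique function* is a positive function on $X_N$ that depends only on the coordinates in some clique. Let $\mathcal H$ be the set of finite products of clique functions. It is closed under products and quotients. The pm's in $\mathcal H$ are exactly those of $\mathcal F^+_G$, because for positive $P$ the factors in (2) do not vanish and can be replaced by their absolute values.

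For distinct $i,j\in N$, the *$ij$-slice* through $z\in X_N$ is the set
$$S=\{x\in X_N:\ x_k=z_k\text{ for all }k\notin ij\}.$$
A positive function $f$ *splits at $ij$* if on each $ij$-slice it has the form $f(x)=a(x_i)\,b(x_j)$, where the positive functions $a$ and $b$ may depend on the slice.

**Lemma 1.** *A positive function $f$ that splits at every nonedge belongs to $\mathcal H$.*

*Proof.* Fix $o\in X_N$. For $I\subseteq N$ put $f_I(x)=f(x_I,o_{N\setminus I})$. Since $f_N=f$, it suffices to show $f_I\in\mathcal H$ by induction on $|I|$. If $I$ is a clique, then $f_I$ is a clique function. Otherwise $I$ contains a nonedge $ij$, and
$$f_I(x)\,f_{I\setminus ij}(x)=f_{I\setminus i}(x)\,f_{I\setminus j}(x),\qquad x\in X_N .$$
Indeed, $f$ is evaluated here at four points of one $ij$-slice, and both sides equal $a(x_i)b(x_j)a(o_i)b(o_j)$. Hence $f_I=f_{I\setminus i}f_{I\setminus j}/f_{I\setminus ij}$, which is in $\mathcal H$ by the induction hypothesis. $\square$

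## 3. Log-convexity and conditioning

Now let $\mathcal L$ and $G$ be as in Theorem 1, and let $\mathcal M$ be the set of positive functions that satisfy all constraints in $\mathcal L$. These are the positive multiples of the pm's in $\mathcal P^+_{\mathcal L}$. Therefore the log-convexity of $\mathcal P^+_{\mathcal L}$ implies
$$f,h\in\mathcal M\ \Longrightarrow\ \sqrt{fh}\in\mathcal M . \tag{3}$$

**Lemma 2.** *If $\mathcal P^+_{\mathcal L}$ is log-convex, then $\mathcal H\subseteq\mathcal M$.*

*Proof.* Let $\psi$ be a clique function and $(ij|K)\in\mathcal L$. No clique contains both $i$ and $j$, so by symmetry we may assume that $\psi$ does not depend on $x_i$. Then $\pi_K\psi=|X_i|\,\pi_{iK}\psi$ and $\pi_{jK}\psi=|X_i|\,\pi_{ijK}\psi$, which gives (1). Thus every clique function is in $\mathcal M$.

Proceed by induction on the number of factors. If $f$ is a product of $m\ge1$ clique functions, then so is $f^2$, whence $f^2\in\mathcal M$ by the induction hypothesis. If $\psi$ is a clique function, then so is $\psi^2$. By (3), $f\psi=\sqrt{f^2\psi^2}\in\mathcal M$. $\square$

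**Lemma 3.** *If $\mathcal P^+_{\mathcal L}$ is log-convex, then every $f\in\mathcal M$ splits at every nonedge $ij$.*

*Proof.* Choose $K$ with $(ij|K)\in\mathcal L$, and let $S$ be the $ij$-slice through a point $z$. For $\varepsilon>0$ put
$$h_\varepsilon(x)=\varepsilon^{\,|\{k\in N\setminus ij\,:\ x_k\ne z_k\}|},\qquad x\in X_N .$$
This is a product of positive functions of single coordinates, so $h_\varepsilon\in\mathcal M$ by Lemma 2. By (3), $\sqrt{fh_\varepsilon}$ satisfies (1). Hence so does its limit $g$ as $\varepsilon\to0$, which equals $\sqrt f$ on $S$ and zero elsewhere.

View the restriction of $g$ to $S$ as a positive matrix indexed by $X_i\times X_j$, with row sums $r(x_i)$, column sums $s(x_j)$ and total sum $c$. Since $g$ vanishes off $S$ and the coordinates in $K$ are constant on $S$, equation (1) for $g$ reads
$$g(x)\cdot c=r(x_i)\cdot s(x_j),\qquad x\in S .$$
Squaring gives $f(x)=c^{-2}\,r(x_i)^2\,s(x_j)^2$ on $S$. $\square$

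*Proof of Theorem 1.* Lemma 2 gives $\mathcal H\subseteq\mathcal M$, and Lemmas 3 and 1 give $\mathcal M\subseteq\mathcal H$. The pm's in these two sets form $\mathcal F_G^+$ and $\mathcal P^+_{\mathcal L}$, so the two families are equal. $\square$

*Proof of Corollary 1.* For positive $f$, the constraint $(ij|N\setminus ij)$ says that the matrix of $f$ on each $ij$-slice is the product of its row and column sums divided by its total sum. This holds if and only if $f$ splits at $ij$. If $P$ and $Q$ split at $ij$, then so does $P^tQ^{1-t}$. Hence Theorem 1 applies to the list of constraints $(ij|N\setminus ij)$ indexed by the nonedges, and the graph attached to this list is the given one. $\square$

## 4. Discussion and remarks

4.1. **Comparison with the original proof.** The only earlier proof of Theorem 1 known to the present author is that of [10], which rests on thirteen lemmas. There, $\mathbb R^{X_N}$ is decomposed orthogonally into interaction spaces, for which explicit bases are built. The Jacobians of the constraints at the uniform pm are computed, and their common kernel is identified as a sum of interaction spaces. Analytic continuation turns log-convexity into log-linearity, and a limit argument shows that the model is the exponential of this kernel. Finally, the family of sets indexing the sum is shown to be hereditary, by a computation with a specially chosen pm, and conformal. One-element state spaces require a separate reduction.

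None of these steps is needed above. A constraint $(ij|K)$ is awkward on the logarithmic scale because it involves summation over the coordinates outside $ijK$. Lemma 3 freezes these coordinates, and the summation disappears. The hypothesis enters only through (3), and the only analytic fact used is that a polynomial equation survives a limit. The sizes of the state spaces play no role.

4.2. **Origins of the ingredients.** Lemma 1 is the substantial half of the theorem of Brook [3] and Hammersley and Clifford [7], and no novelty is claimed for it. Resetting coordinates to a reference state is the usual device, see [1, 3, 5]. The induction given here is a variant of the inductive proof in [3] and [6, Theorem 7.1]. Other short proofs are in [2] and [10, Subsection 5.1]. The log-convexity of undirected models, used for Corollary 1, is also well known, see e.g. [4].

Lemma 2 shares its plan with Lemmas 8 and 13 of [10]: simple members of the model are exhibited and then combined by log-convexity. Choosing arbitrary clique functions as the simple members makes both steps immediate.

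Multiplication by functions of single coordinates is known in statistical mechanics as imposing an external field. That conditioning is a limiting case of this operation is a familiar idea, for instance in the theory of negative dependence [11]. The closest precursor of Lemma 3 is in the Gaussian section of [10], where a multiple of the unit matrix is added to a concentration matrix and the leading coefficient of a minor is read off. The contribution of this note is the use of external fields to prove the discrete theorem.

## 5. Gaussian probability measures

Let $N=\{1,\dots,n\}$. A *regular Gaussian* pm on $\mathbb R^n$ has a density $p(x)$ proportional to $\exp[-\frac12(x-\mu)^TB(x-\mu)]$, where $\mu\in\mathbb R^n$ and the *concentration matrix* $B=(b_{kl})$ is positive definite. It factorizes w.r.t. a graph if $p$ is a product as in (2).

One standard fact is used, see [8, 9]. Under such a pm, the coordinates $i$ and $j$ are conditionally independent given those in $K$ if and only if
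$$\det\,(B^{-1})_{iK,jK}=0, \tag{4}$$
where the subscripts select rows and columns. Replacing $B^{-1}$ by the adjugate of $B$ turns (4) into a polynomial equation in the entries of $B$.

**Theorem 2** (Matúš [10, Theorem 2]). *Let $\mathcal L\subseteq\mathcal R$ and let $G=(N,E)$ be the graph defined in Theorem 1. If the regular Gaussian pm's satisfying all constraints in $\mathcal L$ form a log-convex family, then they are exactly the regular Gaussian pm's that factorize w.r.t. $G$.*

*Proof.* Let $\mathcal S$ be the linear space of symmetric matrices with $b_{ij}=0$ for all nonedges $ij$. If $B\in\mathcal S$, then $p$ is a product of vertex and edge factors. Conversely, if $p$ factorizes and $ij$ is a nonedge, then each factor is free of $x_i$ or of $x_j$. Hence, with the standard unit vectors $e_i,e_j$,
$$1=\frac{p(0)\,p(e_i+e_j)}{p(e_i)\,p(e_j)}=\exp(-b_{ij}).$$
Thus factorization means $B\in\mathcal S$.

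Let $\mathcal C$ be the set of positive definite matrices satisfying (4) for all $(ij|K)\in\mathcal L$. It remains to show that $\mathcal C$ consists of the positive definite matrices in $\mathcal S$. Log-convex combinations of densities correspond to convex combinations of concentration matrices, so $\mathcal C$ is convex. By (4), it contains the positive definite diagonal matrices, among them the unit matrix $U$, and it is invariant under $B\mapsto DBD$ for every such diagonal matrix $D$.

The first inclusion parallels Lemma 2. A positive definite matrix whose off-diagonal entries vanish outside a single edge $kl$ belongs to $\mathcal C$. Indeed, for $(ij|K)\in\mathcal L$ one of $i,j$ lies outside $kl$, and that coordinate is independent of the vector of all the others. Every $B\in\mathcal S$ close enough to $U$ is diagonal or is an average of such matrices: for each $kl\in E$, keep the diagonal of $B$, put $|E|\,b_{kl}$ at the positions $(k,l)$ and $(l,k)$, and put zeros elsewhere. So the polynomial equations given by $\mathcal L$ hold on a neighbourhood of $U$ in the linear space $\mathcal S$, and therefore on all of $\mathcal S$. Hence every positive definite matrix in $\mathcal S$ belongs to $\mathcal C$.

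The second inclusion parallels Lemma 3. Let $B\in\mathcal C$ and $(ij|K)\in\mathcal L$. Let $D_\varepsilon$ be diagonal, with entries $1$ at $i$ and $j$ and $\varepsilon$ at the other indices, and put
$$B_\varepsilon=\tfrac12\,(U+D_\varepsilon BD_\varepsilon).$$
Then $B_\varepsilon\in\mathcal C$ for $\varepsilon>0$. The limit $B_0$ is positive definite, so it satisfies (4) as well. It is block diagonal, with a $2\times2$ block on $ij$ and half of a unit matrix on $N\setminus ij$. Consequently, (4) for $B_0$ says that the $(i,j)$ entry of the inverse of the $2\times 2$ block vanishes. This entry is a nonzero multiple of $b_{ij}$. Hence $b_{ij}=0$, and $B\in\mathcal S$. $\square$

The means play no role in this argument, so Theorem 2 also holds for the centered regular Gaussian pm's, as observed in [10]. The averaging of one-edge matrices is taken from [10]. Applying it on a whole neighbourhood of $U$ removes the need for the duality of constraints and for the theorem of [9] on Gaussian realizations of graph separation, both of which are used there.
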